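# Compatible Sampling for Semi-Parametric Bandits with Arbitrary Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with many arms, where each expected reward is a linear function of $d$ features plus an unknown bias. For general features, known regret bounds either grow polynomially with the number of arms or contain a term of order $\epsilon_{\max}\sqrt d\,T$, where $\epsilon_{\max}$ is the largest bias. We show that when the parameter has a Gaussian prior and the bias is independent of it, the bias adds only logarithmic factors to the cost of learning. A polynomial-time algorithm, *Compatible Sampling*, has Bayesian regret $\tilde O(d\sqrt T)$ against the oracle that knows the true parameter and plays the arm it recommends. The bias may be as large as the signal and may have any structure across arms. The bound has no term linear in $T$, is free of the number of arms, and is optimal up to logarithms even without bias. The algorithm updates its posterior so that the error caused by the bias moves uphill in the true reward. We also prove that frequent updates are essential: every algorithm with fewer than about $(d/\log T)^{1/3}$ batches, including phased elimination in high dimension, suffers linear regret.

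## 1 Introduction

A recommender with a large catalogue cannot try every item, so it has to generalize through features. Features never describe rewards exactly. Ou et al. (2019) therefore model the expected reward of an arm as a parametric function plus an arm-specific bias. Their algorithm draws a parameter from a Gaussian posterior and then draws a bias for each arm. For $N$ arms and $d$ features, they state a Bayesian regret bound that moves from $\tilde O(d\sqrt T)$ to $\tilde O(\sqrt{NT})$ as the bias grows. The parametric rate requires $\epsilon_{\max}\le\sqrt{d/T}$, and the algorithm is tuned to the bias level.

Behind that work is a basic question. If we knew the true parameter, we could play the arm it recommends and accept whatever bias that arm has. Can an agent do equally well when it must learn from biased rewards?

Worst-case theory says no. A bias of size $\epsilon_{\max}$ can mislead every agent into losing about $\epsilon_{\max}\sqrt d$ per round (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020), although the recommended arm loses at most $2\epsilon_{\max}$. Those constructions tailor the bias to the parameter. In the hierarchical model of Ou et al., the two are independent.

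In this paper we keep the Gaussian prior and the independence, and assume nothing else about the bias except boundedness. It may be the output of a neural network, or it may be designed by an adversary who knows the algorithm. Such a bias does not average out, since it can imitate a false parameter on almost all arms. Our results are as follows.

- **The answer is yes, at the optimal rate.** Compatible Sampling has regret $\tilde O(d\sqrt T)$ against the parametric oracle, for every arm set and every bounded bias (Theorem 1).
- **The bias level need not be identified.** The same algorithm has regret at most $2\epsilon_{\max}T+\tilde O(d\sqrt T)$ against the best arm, without knowing $\epsilon_{\max}$ (Corollary 1).
- **Independence is not enough for batched methods.** Against any policy with $m$ batches, a fixed bias of size $O(\sqrt{m^3\log T/d})$ forces linear regret (Theorem 2).

The algorithm does not try to estimate the parameter accurately. That is impossible, because a linear bias cannot be distinguished from a change of parameter. It controls the *direction* of the estimation error instead.

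Section 2 reviews earlier work, and Section 3 states the problem. Section 4 describes the algorithm, and Section 5 analyzes it. Section 6 gives lower bounds, and Section 7 concludes.

## 2 Related Work

Earlier work treats the bias either as adversarial or as random. In the first group, Ghosh, Chowdhury, and Gopalan (2017) test for linearity and fall back on a multi-armed algorithm. Lattimore, Szepesvári, and Weisz (2020) prove regret $\tilde O(\sqrt{dT\log N}+\epsilon_{\max}\sqrt d\,T)$ for phased elimination. Building on Du et al. (2020), they show that the factor $\sqrt d$ is necessary up to logarithms. Foster et al. (2020) obtain $\tilde O(d\sqrt T+\epsilon_{\max}\sqrt d\,T)$ for changing arm sets and an unknown bias level. Bogunovic and Krause (2021) give a kernel analogue. Maran and Szepesvári (2026) remove the amplification for kernels with local spectral decay, leaving a term of order $\epsilon_{\max}T$. Sublinear regret is known for special biases, such as those proportional to the gaps (Liu, Yin, and Wang 2023) or common to all arms (Krishnamurthy, Wu, and Syrgkanis 2018). These results hold for each parameter, whereas ours averages over a prior.

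In the second group, Ou et al. (2019) and Zhu and Kveton (2022) model the biases as independent Gaussian effects. The latter prove Bayesian regret $\tilde O(\sqrt{(d+N)T})$. Simchowitz et al. (2021) bound the cost of a wrong prior through total variation distance, which can equal one for an arbitrarily small bias.

Our proofs borrow several ideas.

- The update rule is inspired by compatible function approximation, in which a suitably fitted but wrong model gives a correct policy gradient (Sutton et al. 2000; Kakade 2001). By itself, that principle gives only local improvement. The new step here is to combine it with a Bayesian posterior and obtain a global guarantee.
- The Hessian of a Gaussian-smoothed maximum appears in Abernethy et al. (2014). Comparing a trace with a Frobenius norm follows Russo and Van Roy (2016).
- The sampling subroutine is assembled from known devices. One is the extraction of a linear part by a signed mixture of noise operators (Pisier 1980). The other is rejection sampling with a Poisson number of coins (Beskos, Papaspiliopoulos, and Roberts 2006), which Chen et al. (2026a; 2026b) use for Gaussian tilts and stochastic queries.
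- The batch lower bound uses a chain of hidden directions, in the spirit of Nemirovski (1994).

## 3 Problem Formulation

There are $N$ arms, and $N$ may be infinite. Arm $a$ has a known feature $x_a\in\mathbb R^d$ and an unknown expected reward
$$r_a=x_a^\top\theta+\epsilon_a .$$
We write $|\cdot|$ for the Euclidean norm, $\|v\|_X=\sup_a|x_a^\top v|$, and $\epsilon_{\max}=\sup_a|\epsilon_a|$. We assume that a measurable maximizer $a(v)\in\arg\max_a x_a^\top v$ is available.

- **(A1)** $\theta\sim\mathcal N(0,I_d)$ and $\mathbb E\|\theta\|_X\le1$.
- **(A2)** The bias $\epsilon=(\epsilon_a)$ is independent of $\theta$, and $\epsilon_{\max}\le1$.
- **(A3)** Given $(\theta,\epsilon)$, each pull of arm $a$ returns $r_a$ plus independent, centered, 1-sub-Gaussian noise. The noise law may depend on $a$, $\theta$ and $\epsilon$.

Any known prior covariance reduces to $I_d$ by a linear change of features. For example, (A1) covers features in the unit ball with prior $\mathcal N(0,I_d/d)$. The three unit bounds only fix the reward scale. By (A2) we may condition on $\epsilon$, so from now on it is an arbitrary fixed measurable function that the agent does not know.

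The agent pulls arms $a_1,\dots,a_T$, where $T\ge2$ is known. The *parametric oracle* knows $\theta$ and always pulls $a(\theta)$. Both are paid the true reward, including the bias. Define
$$\mathrm{OracleRegret}(T)=\mathbb E\sum_{t=1}^T\big(r_{a(\theta)}-r_{a_t}\big),\qquad \mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\big(\sup_a r_a-r_{a_t}\big).$$
The two coincide when there is no bias. In general, their difference is the loss of the model itself and does not depend on the agent.

Since $\sqrt{2/\pi}\,|x_a|=\mathbb E|x_a^\top\theta|\le1$, Gaussian concentration and the Poincaré inequality give
$$|x_a|^2\le2,\qquad \mathbb P(\|\theta\|_X>1+t)\le e^{-t^2/4},\qquad \mathbb E\|\theta\|_X^2\le3. \tag{1}$$

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^d$. The symbols $\mathbb E_\xi$ and $\|\cdot\|_2$ denote the expectation and the $L^2$ norm over $\xi$ alone. The map $\mathrm{clip}_B$ projects onto $[-B,B]$.

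## 4 Compatible Sampling

Ordinary linear Thompson sampling can have linear oracle regret. Take $d=1$ and two arms with features $1/2$ and $1$, both with bias $1$. For $\theta\in(-1,0)$, the least-squares estimate is eventually positive and bounded away from zero. The agent then settles on the wrong arm.

Compatible Sampling draws each arm from the Thompson sampling distribution, but it feeds a different observation to the posterior. It works in stages. At stage $k$ it holds a belief $\mathcal N(\mu_k,A_k^{-1})$. Put
$$S_k=A_k^{-1/2},\qquad a_k(\xi)=a(\mu_k+S_k\xi),\qquad u_k(\xi)=S_kx_{a_k(\xi)}.$$
Thus $a_k(\xi)$ is a Thompson sample. For a function $f$ on the arms, define
$$g_k(f)=\mathbb E_\xi\big[\xi\, f_{a_k(\xi)}\big],\qquad M_k=\mathbb E_\xi\big[\xi\,u_k(\xi)^\top\big].$$
The vector $g_k(r)$ is the policy gradient of the true reward, that is, the gradient of $h\mapsto\mathbb E_\xi\, r_{a_k(\xi+h)}$ at zero. By linearity,
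$$g_k(r)=M_kS_k^{-1}\theta+g_k(\epsilon). \tag{2}$$

The algorithm measures $g_k(r)$ with Gaussian noise. It then performs the Bayesian update for (2) as if $g_k(\epsilon)$ were zero. The neglected term displaces the belief. Because $M_k$ is positive semidefinite, each increment of this displacement turns out to be an ascent step.

The constants are
$$L=\lceil2\log_2T\rceil,\qquad B=8\sqrt L,\qquad s=2LB,\qquad n=12L,\qquad \delta=T^{-3}.$$
Note that $s\ge45$ and $e^{-L}\le2^{-L}\le T^{-2}$.

**Algorithm 1: Compatible Sampling**

Start with $A_1=I$ and $b_1=0$. For $k=1,2,\dots$, until $T$ pulls have been made:

1. Set $\mu_k=A_k^{-1}b_k$.
2. Compute an estimate $\hat M_k$ of $M_k$, and set $H_k=\hat M_kS_k^{-1}$.
3. Make $n$ pulls with Algorithm 2, and receive $Z_k\in\mathbb R^d$.
4. Set $A_{k+1}=A_k+H_k^\top H_k/s^2$ and $b_{k+1}=b_k+H_k^\top Z_k/s^2$.

Step 2 uses no pulls. It averages $2dT^8$ independent copies of $\xi u_k(\xi)^\top$ and projects the average, in Frobenius norm, onto the symmetric positive semidefinite matrices. One copy has mean squared Frobenius norm at most $2d$. By Lemma 1 below, the projection does not increase the distance to $M_k$. Hence, given the past,
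$$\mathbb P\big(\|\hat M_k-M_k\|_F>\delta\big)\le T^{-2}. \tag{3}$$

### 4.1 Measuring the Gradient

The analysis needs $Z_k$ to be almost exactly Gaussian, and not merely unbiased. We obtain this by rejection sampling.

Let $\varphi_i=(2i-1)\pi/(2L)$ and $p_i=1/(4L^2\sin^2(\varphi_i/2))$ for $1\le i\le2L$. The interpolation formula of Riesz (1914) states that every trigonometric polynomial $f$ of degree at most $L$ satisfies
$$f'(0)=L\sum_{i=1}^{2L}(-1)^{i+1}p_if(\varphi_i).$$
Taking $f(\varphi)=\sin L\varphi$ shows that $\sum_ip_i=1$. Let the random pair $(\sigma,\rho)$ equal $((-1)^{i+1},\frac12\sin\varphi_i)$ with probability $p_i$. Applying the formula to $(\frac12\sin\varphi)^j$, and using $|\rho|\le\frac12$, gives
$$\mathbb E[\sigma\rho^j]=\frac{\mathbf 1\{j=1\}}{2L}\quad(0\le j\le L),\qquad |\mathbb E[\sigma\rho^j]|\le2^{-L}\quad(j>L). \tag{4}$$

**Algorithm 2: One Stage**

1. Draw independent $z_j\sim\mathcal N(0,I)$ and $J_j\sim\mathrm{Poisson}(2)$ for $1\le j\le3L$. If $\sum_jJ_j>n$, pull $n$ fresh Thompson samples and return $0$.
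2. For each $j$, run $J_j$ independent trials. A trial draws fresh $(\sigma,\rho)$ and $\xi$, pulls $a_k(\rho z_j+\sqrt{1-\rho^2}\,\xi)$, and observes a reward $y$. It is declared a success with probability $\frac12(1+\sigma\,\mathrm{clip}_B(y)/B)$.
3. Fill the rest of the $n$ rounds with fresh Thompson samples.
4. Return $sz_j$ for the first $j$ with no failed trial. If there is no such $j$, return $0$.

No arm in a stage depends on that stage's rewards, and $\rho z_j+\sqrt{1-\rho^2}\,\xi$ is standard Gaussian. So, given $\theta$ and the earlier stages, every pull of stage $k$ has expected reward
$$V_k=\mathbb E_\xi\, r_{a_k(\xi)}. \tag{5}$$

## 5 Regret Analysis

We state the result first.

**Theorem 1.** *Under (A1)–(A3), for every arm set and every bias, Compatible Sampling satisfies*
$$\mathrm{OracleRegret}(T)\le C\,d\sqrt T\,(\ln T)^{5/2},$$
*where $C$ is an absolute constant. It uses $\mathrm{poly}(d,T)$ matrix operations, random draws and calls to $a(\cdot)$.*

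Since $\sup_ar_a-r_{a(\theta)}\le2\epsilon_{\max}$, we obtain the following.

**Corollary 1.** *Without knowing $\epsilon_{\max}$, the same algorithm satisfies*
$$\mathrm{BayesRegret}(T)\le2\epsilon_{\max}T+C\,d\sqrt T\,(\ln T)^{5/2}.$$

For $d\le\sqrt N$ and $\alpha\in[0,1]$, this gives the rate $\tilde O(\sqrt N^{\,1-\alpha}d^\alpha\sqrt T)$ of Ou et al. whenever $\epsilon_{\max}\le\sqrt{N/T}\,(d/\sqrt N)^\alpha$. That is $\sqrt d$ times the bias their theorem permits, and one algorithm covers all $\alpha$. Theorem 1 goes further, since it is sublinear in $T$ even for a bias of constant size.

The proof has three steps. We first replace the algorithm by an ideal process with an exactly Gaussian posterior. We then show that the displacement caused by the bias does not lower the value of the arm being learned. Finally, we bound the cost of learning that arm.

### 5.1 Reduction to a Gaussian Process

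When a single stage is under discussion, we drop the index $k$ from $\mu,S,u,g,M$ and related quantities. Put
$$\ell(\xi)=\max_ax_a^\top(\mu+S\xi),\qquad \Lambda_h(\xi)=e^{h^\top\xi-|h|^2/2}.$$
We use the change of measure $\mathbb E_\xi f(\xi+h)=\mathbb E_\xi[\Lambda_hf]$.

**Lemma 1.** *The matrix $M$ is symmetric positive semidefinite, and $\mathbb E_\xi[\xi\ell]=\mathbb E_\xi u$. Every scalar $f\in L^2$ satisfies $|\mathbb E_\xi[\xi f]|\le\|f\|_2$. The operator norms of $M$ and $MS^{-1}$ are at most $\sqrt2$.*

*Proof.* The function $\ell$ is convex and Lipschitz, and $u(\xi)$ is a subgradient at $\xi$. So $u=\nabla\ell$ almost everywhere. The function $h\mapsto\mathbb E_\xi\ell(\xi+h)=\mathbb E_\xi[\Lambda_h\ell]$ is smooth and convex, with gradient $\mathbb E_\xi[\Lambda_hu]$. At $h=0$, its gradient is $\mathbb E_\xi[\xi\ell]=\mathbb E_\xi u$ and its Hessian is $M^\top$.

The bound on $\mathbb E_\xi[\xi f]$ is Bessel's inequality. Apply it to $f=u^\top v$ and to $f=x_{a_k(\xi)}^\top v$. Since $S\preceq I$ and $|x_a|\le\sqrt2$, this gives the two norm bounds. □

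**Lemma 2.** *Condition on the earlier stages and on $\theta$, with $\|\theta\|_X\le B/2-1$. The output of Algorithm 2 is within total variation distance $6T^{-2}$ of $\mathcal N(g(r),s^2I)$.*

*Proof.* Let $\bar r_a$ be the mean of the clipped reward of arm $a$. Since $|r_a|\le B/2$,
$$|\bar r_a-r_a|\le2\int_{B/2}^\infty e^{-t^2/2}\,dt\le T^{-2}.$$
Two Gaussians with covariance $s^2I$ and means $v,v'$ are within total variation distance $|v-v'|/s$. By Lemma 1, replacing $g(r)$ with $g(\bar r)$ therefore costs at most $T^{-2}$.

Let $R(\xi)=\bar r_{a_k(\xi)}$, and let $R=\sum_{j\ge0}R_j$ be its orthogonal Hermite expansion by degree. Then $R_1(z)=g(\bar r)^\top z$ and $\|R\|_2\le B$. Mehler's formula states that, in $L^2$,
$$\mathbb E_\xi R\big(\rho z+\sqrt{1-\rho^2}\,\xi\big)=\sum_j\rho^jR_j(z).$$
A trial for the proposal $z$ thus succeeds with probability $(1+\psi(z))/2$, where
$$\psi=\frac1B\sum_j\mathbb E[\sigma\rho^j]R_j,\qquad|\psi|\le1.$$
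Put $\nu=g(\bar r)/s$, so that $|\nu|\le1/4$. By (4), $\psi$ has mean zero and $\|\psi(\xi)-\nu^\top\xi\|_2\le T^{-2}$.

Ignore the cap of $n$ pulls for the moment. The proposal $z$ is accepted with probability
$$\mathbb E\Big[\Big(\frac{1+\psi(z)}2\Big)^{J}\Big]=e^{\psi(z)-1},\qquad J\sim\mathrm{Poisson}(2).$$
So the first accepted proposal has density proportional to $e^{\psi}$ with respect to $\mathcal N(0,I)$. The law $\mathcal N(\nu,I)$ has density proportional to $e^{\nu^\top z}$. The total variation distance between them is at most
$$\frac{\mathbb E_\xi|e^{\psi}-e^{\nu^\top\xi}|}{\mathbb E_\xi e^{\nu^\top\xi}}\le\|\psi-\nu^\top\xi\|_2\,\big\|\max(e,e^{\nu^\top\xi})\big\|_2\le T^{-2}\sqrt{e^2+e^{2|\nu|^2}}\le3T^{-2}.$$

By Jensen's inequality, each proposal is accepted with probability at least $1/e$. All $3L$ are rejected with probability at most $e^{-3L/e}\le T^{-2}$. Finally, $\sum_jJ_j$ is Poisson with mean $6L$, so it exceeds $n=12L$ with probability at most $(e/4)^{6L}\le T^{-2}$. Adding the four errors proves the lemma. □

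We now define the *ideal process*, which is used only in the analysis. It follows Algorithm 1 with two changes. First, $\hat M_k$ is replaced by $M_k$ whenever $\|\hat M_k-M_k\|_F>\delta$. Second, the observation is
$$Z_k=H_k\theta+\gamma_k+s\zeta_k,$$
where the $\zeta_k$ are independent standard Gaussian vectors and, recursively,
$$e_k=\frac1{s^2}A_k^{-1}\sum_{j<k}H_j^\top\gamma_j,\qquad \gamma_k=g_k(\epsilon)+(\hat M_k-M_k)S_k^{-1}e_k .$$
The vector $e_k$ is the displacement caused by the bias. The second term of $\gamma_k$ absorbs the Monte Carlo error. Each round of stage $k$ is credited with the reward $V_k$ from (5).

Let $\mathcal G_k$ be generated by $\hat M_1,Z_1,\dots,\hat M_{k-1},Z_{k-1},\hat M_k$. Since $\epsilon$ is fixed, $H_k$, $\gamma_k$, $e_k$ and $e_{k+1}$ are all $\mathcal G_k$-measurable.

**Lemma 3.** *In the ideal process, the following hold for $k\le T$.*

1. *Given $\mathcal G_k$, the law of $\theta$ is $\mathcal N(\mu_k-e_k,A_k^{-1})$.*
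2. *We have $e_1=0$ and $e_{k+1}=e_k+S_kh_k$, where*
$$h_k=(s^2I+\hat M_k^2)^{-1}\hat M_k\,q_k,\qquad q_k=g_k(\epsilon)-M_kS_k^{-1}e_k .$$
3. *We have $A_k\preceq kI$ and $|S_k^{-1}e_k|\le\sqrt k$.*

*Proof.* For part 1, $Z_j-\gamma_j=H_j\theta+s\zeta_j$ is a Gaussian linear observation whose design is $\mathcal G_j$-measurable. The Monte Carlo draws carry no further information on $\theta$. The posterior therefore has precision $A_k$ and mean
$$\frac1{s^2}A_k^{-1}\sum_{j<k}H_j^\top(Z_j-\gamma_j)=\mu_k-e_k.$$

For part 2, the identity $A_{k+1}e_{k+1}=A_ke_k+H_k^\top\gamma_k/s^2$ gives
$$e_{k+1}-e_k=A_{k+1}^{-1}H_k^\top(\gamma_k-H_ke_k)/s^2 .$$
Now substitute $\gamma_k-H_ke_k=q_k$ and
$$A_{k+1}=S_k^{-1}(I+\hat M_k^2/s^2)S_k^{-1}. \tag{6}$$

For part 3, suppose both bounds hold for all $j<k$. By Lemma 1, $\|H_j\|\le\sqrt2+\delta\sqrt j\le s$ and $|\gamma_j|\le1+\delta\sqrt j\le2$. The first inequality gives $A_k\preceq kI$. For a unit vector $w$, Cauchy–Schwarz and $\sum_{j<k}H_j^\top H_j/s^2\preceq A_k$ give
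$$w^\top S_k^{-1}e_k=\frac1{s^2}\sum_{j<k}(H_jS_kw)^\top\gamma_j\le\frac1s\Big(\sum_{j<k}|\gamma_j|^2\Big)^{1/2}\le\sqrt k .\qquad\square$$

**Lemma 4.** *If $d\le T$, the expected total rewards of the algorithm and of the ideal process differ by at most $18\sqrt T$.*

*Proof.* Run both with the same $\theta$. By (1), the condition of Lemma 2 fails with probability at most $e^{-(B/2-2)^2/4}\le e^{-L}\le T^{-2}$.

While their states $(A_k,b_k)$ agree, use the same Monte Carlo draws and couple the observations maximally. The matrices $\hat M_k$ differ with probability at most $T^{-2}$, by (3). By (2), the mean of the ideal observation differs from $g_k(r)$ by
$$(\hat M_k-M_k)S_k^{-1}(\theta+e_k).$$
By Lemma 3, this vector has norm at most $\delta\sqrt T(|\theta|+1)$. After division by $s$, that bound has expectation at most $T^{-2}$.

Together with Lemma 2, each stage contributes at most $8T^{-2}$ to the probability of disagreement. So the states ever disagree with probability at most $9/T$. In both processes $|V_k|\le1+\|\theta\|_X$, which has second moment at most $9$. By Cauchy–Schwarz, the expected rewards of a round differ by at most $2\cdot3\sqrt{9/T}$. □

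### 5.2 The Displacement Moves Uphill

By Lemma 3, the agent's belief $\mathcal N(\mu_k,A_k^{-1})$ is the exact posterior of $\theta+e_k$. In effect, the agent is learning the arm $a(\theta+e_k)$. The true value of this arm is
$$W_k=\mathbb E\,r_{a(\theta+e_k)},$$
and $W_1$ is the value of the oracle. The next lemma is the core of the proof. It does not require $e_k$ to be small.

**Lemma 5.** *In the ideal process, $W_{k+1}\ge W_k-T^{-2}$.*

*Proof.* Condition on $\mathcal G_k$, so that $\theta=\mu-e+S\xi$ with $\xi$ standard Gaussian. Put $\kappa^2=\mathbb E[\|\theta\|_X^2\mid\mathcal G_k]$ and
$$G(h)=\mathbb E\big[r_{a(\theta+e+Sh)}\mid\mathcal G_k\big].$$
Since $h_k$ is $\mathcal G_k$-measurable, $W_{k+1}-W_k=\mathbb E[G(h_k)-G(0)]$.

Define
$$\Psi(\xi)=\epsilon_{a_k(\xi)}+x_{a_k(\xi)}^\top(\mu-e+S\xi)=\ell(\xi)+\epsilon_{a_k(\xi)}-x_{a_k(\xi)}^\top e .$$
The first form gives $\|\Psi\|_2\le1+\kappa$. The second form and Lemma 1 give
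$$\mathbb E_\xi[\xi\Psi]=\mathbb E_\xi u+g(\epsilon)-MS^{-1}e=\mathbb E_\xi u+q_k. \tag{7}$$
Since $|u|\le\sqrt2$, it follows that $|q_k|\le3+\kappa$.

We have $a(\theta+e+Sh)=a_k(\xi+h)$, and therefore
$$G(h)=\mathbb E_\xi\big[\Psi(\xi+h)-u(\xi+h)^\top h\big]=\mathbb E_\xi\big[\Lambda_h(\Psi-u^\top h)\big].$$
Using (7), this becomes
$$G(h)-G(0)=q_k^\top h+\mathbb E_\xi\big[(\Lambda_h-1-h^\top\xi)\Psi\big]-\mathbb E_\xi\big[(\Lambda_h-1)u^\top h\big].$$
For $|h|\le1$,
$$\|\Lambda_h-1-h^\top\xi\|_2^2=e^{|h|^2}-1-|h|^2\le|h|^4,\qquad\|\Lambda_h-1\|_2^2=e^{|h|^2}-1\le2|h|^2 .$$
Cauchy–Schwarz then yields
$$G(h)-G(0)\ge q_k^\top h-(3+\kappa)|h|^2\qquad(|h|\le1). \tag{8}$$
In particular, the vector $q_k$ that drives the displacement is exactly $\nabla G(0)$.

Write $h_k=Pq_k$ with $P=(s^2I+\hat M^2)^{-1}\hat M$. Since $\hat M$ is positive semidefinite, $0\preceq P\preceq I/(2s)$. Hence
$$q_k^\top h_k\ge2s|h_k|^2,\qquad|h_k|\le\frac{3+\kappa}{2s}.$$
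If $\kappa\le s$, then $|h_k|\le1$, and (8) gives $G(h_k)-G(0)\ge(s-3)|h_k|^2\ge0$.

If $\kappa>s$, we use $|G|\le1+\kappa$ to get $G(0)-G(h_k)\le2(1+\kappa)\le\kappa^2-s^2/2$. Combining the two cases with conditional Jensen and (1),
$$W_k-W_{k+1}\le\mathbb E\big(\|\theta\|_X^2-s^2/2\big)_+\le\int_{s^2/2}^\infty e^{-y/16}\,dy=16e^{-8L^3}\le T^{-2}.\qquad\square$$

### 5.3 Bayesian Regret Bound

**Lemma 6.** *In the ideal process, $\mathbb EV_k=W_k-\mathbb E\operatorname{tr}M_k$. For every $K<T$,*
$$\sum_{k=1}^K\operatorname{tr}M_k\le sd\sqrt{2K\ln T}+K\sqrt d\,\delta .$$

*Proof.* In the notation of the previous proof, $\mathbb E[\theta\mid\mathcal G_k]=\mu-e$. Therefore
$$\mathbb E[V_k\mid\mathcal G_k]=\mathbb E_\xi\big[\epsilon_{a_k(\xi)}+x_{a_k(\xi)}^\top(\mu-e)\big]=\mathbb E_\xi[\Psi-u^\top\xi]=G(0)-\operatorname{tr}M_k .$$

The eigenvalues of $\hat M_k$ lie in $[0,s]$. By (6) and the inequality $\ln(1+y)\ge y/2$ on $[0,1]$,
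$$\sum_{k=1}^K\frac{\|\hat M_k\|_F^2}{2s^2}\le\sum_{k=1}^K\ln\det\big(I+\hat M_k^2/s^2\big)=\ln\det A_{K+1}\le d\ln T .$$
Now use $\operatorname{tr}M_k\le\sqrt d\,(\|\hat M_k\|_F+\delta)$ and Cauchy–Schwarz over $k$. □

*Proof of Theorem 1.* The regret is always at most $4T$, which suffices if $T<n$ or $d>T$. Otherwise there are $K=\lceil T/n\rceil$ stages, with $K<T$ and $nK\le2T$.

By Lemmas 5 and 6, a round of stage $k$ in the ideal process has regret
$$W_1-\mathbb EV_k\le kT^{-2}+\mathbb E\operatorname{tr}M_k .$$
Each stage has at most $n$ rounds, and $\operatorname{tr}M_k\ge0$. Summing and applying Lemmas 6 and 4 gives
$$\mathrm{OracleRegret}(T)\le2sd\sqrt{nT\ln T}+18\sqrt T+2 .$$
Substituting $s=16L^{3/2}$ and $n=12L$ proves the bound. The operation count is immediate from Algorithms 1 and 2. □

### 5.4 Contexts and Known Offsets

**Contexts.** Suppose that each round brings an i.i.d. context $c$, independent of $\theta$, from a distribution that the agent can sample. The expected reward is $x_{c,a}^\top\theta+\epsilon_{c,a}$. Assume (A1)–(A3), with suprema taken over pairs $(c,a)$. Then Theorem 1 holds against the policy $c\mapsto\arg\max_ax_{c,a}^\top\theta$.

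To see this, treat each policy as an arm whose feature and bias are averaged over contexts. The proof changes in two places. The clipping estimate in Lemma 2 is applied to each context separately, and each Monte Carlo draw for $\hat M_k$ uses a fresh context.

**Known offsets.** Suppose that $r_a=o_a+x_a^\top\theta+\epsilon_a$ with known $|o_a|\le1$, such as the prediction of a pretrained model. Let $a(v)$ maximize $o_a+x_a^\top v$, and subtract $o_a$ from each observed reward. Theorem 1 then holds against the corresponding oracle. The offset enters $\ell$ and $\Psi$, and it raises the bounds on $|V_k|$, $|G|$ and $\|\Psi\|_2$ by one. Only constants change.

## 6 Lower Bounds

Unless stated otherwise, the arms in this section are the unit vectors $x\in\mathbb R^d$, the prior is $\mathcal N(0,I_d/d)$, and the noise is standard Gaussian. This satisfies (A1) and (A3) after rescaling. We use $\mathbb E|\theta|\ge\sqrt{2/\pi}>3/4$ and $\mathbb E|\theta|^2=1$.

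### 6.1 The Rate

With no bias, $d\ge2$ and $T\ge d^2$, every policy has Bayesian regret $\Omega(d\sqrt T)$ in this problem (Rusmevichientong and Tsitsiklis 2010, Theorem 2.1). So Theorem 1 is optimal up to logarithms.

The coefficient 2 in Corollary 1 is also optimal. Take $N$ arms with zero features. Give bias $\epsilon_{\max}$ to one uniformly random arm and bias $-\epsilon_{\max}$ to the others. Any policy finds the good arm with probability at most $T/N$, so its regret is at least $2\epsilon_{\max}T(1-T/N)$.

### 6.2 Many Updates Are Necessary

An *$m$-batch policy* splits the horizon into at most $m$ consecutive batches. It chooses the length and the arms of each batch using only rewards from earlier batches. Put
$$\tau=\sqrt{2\ln(2T^4)/d}.$$
For a fixed unit vector $x$ and $w\sim\mathcal N(0,I_d/d)$, we have $\mathbb P(|x^\top w|>\tau)\le T^{-4}$.

**Theorem 2.** *Let $m\le T$, and suppose that $\beta=8m^{3/2}\tau\le1/8$. For every $m$-batch policy there is a fixed bias with $\epsilon_{\max}\le\beta$ such that*
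$$\mathrm{BayesRegret}(T)\ge\mathrm{OracleRegret}(T)\ge T/4-2 .$$

Phased elimination uses $O(\log T)$ batches. It therefore suffers the full $\sqrt d$ amplification, up to logarithms, even when the bias is independent of $\theta$.

*Proof.* We construct a random bias under which each batch reveals at most one more noisy copy of $\theta$. Draw $w_1,\dots,w_m\sim\mathcal N(0,I_d/d)$, independently of each other and of $\theta$. Set $\lambda=4\sqrt m$ and $v_j=\theta+\lambda w_j$. For $j\le m$, let $I_j(x)$ be the least $i\le j$ such that
$$|x^\top(w_l-w_{l+1})|\le2\tau\quad\text{for all }i\le l<j .$$
Define
$$\epsilon_x=\mathrm{clip}_\beta\big(\lambda\,x^\top w_{I_m(x)}\big).$$
This bias does not depend on $\theta$.

Consider a surrogate run with the same noise and internal randomness, in which a pull of $x$ in batch $j$ has mean $x^\top v_{I_j(x)}$. Since $\lambda(w_l-w_{l+1})=v_l-v_{l+1}$, this mean is determined by $x$ and $v_1,\dots,v_j$. So the length and the arms of batch $j$ are independent of $w_j,\dots,w_m$.

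Let $E$ be the event that $|x^\top w_l|\le\tau$ for every batch $j$, every surrogate arm $x$ in that batch, and every $l\ge j$. A union bound gives $\mathbb P(E^c)\le mT\cdot T^{-4}\le T^{-2}$.

On $E$, every arm $x$ of batch $j$ satisfies $I_m(x)=I_j(x)$ and
$$\lambda\,|x^\top w_{I_j(x)}|\le\lambda\big(\tau+2\tau(m-1)\big)\le\beta .$$
No clipping occurs, so $r_x=x^\top v_{I_j(x)}$. By induction over the batches, the real and surrogate runs coincide on $E$.

The surrogate arms depend on $\theta$ only through $v_1,\dots,v_m$. Each of them therefore satisfies
$$\mathbb E[x^\top\theta]\le\mathbb E\big|\mathbb E[\theta\mid v_1,\dots,v_m]\big|\le\sqrt{\frac m{m+\lambda^2}}\le\frac14 .$$
For an arm of the real run, this bound increases by at most $2\mathbb E[|\theta|\mathbf 1_{E^c}]\le2/T$. The oracle regret of each round is thus at least
$$\frac34-\frac14-\frac2T-2\beta\ge\frac14-\frac2T.$$
The bound on the total regret holds on average over $(w_1,\dots,w_m)$, so it holds for some fixed value. □

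### 6.3 Independence Is Necessary

For completeness, we adapt the construction of Du et al. (2020) and Lattimore, Szepesvári, and Weisz (2020) to the Gaussian prior.

**Proposition 1.** *Suppose $\tau\le1/4$. Under the parameter-dependent bias $\epsilon_x=-x^\top\theta\,\mathbf 1\{|x^\top\theta|\le\tau\}$, every policy has $\mathrm{OracleRegret}(T)\ge T/2-1$.*

*Proof.* Run the policy on pure noise. Its arms are independent of $\theta$, so with probability at least $1-T^{-2}$ they all satisfy $|x^\top\theta|\le\tau$. On that event the real run is identical, and all its arms have mean zero. By Cauchy–Schwarz, its expected total reward is at most $1$. The oracle earns at least $\mathbb E|\theta|-\tau\ge1/2$ per round. □

## 7 Conclusion

Under a Gaussian prior, an agent can match the oracle that knows the parameter at the rate $\tilde O(d\sqrt T)$, whatever bounded bias is added independently to the rewards. The method is to update the posterior with a policy gradient, so that the estimation error moves uphill in the true reward. The guarantee fails if the bias may depend on the parameter, and it cannot be obtained with few batches.

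Three questions remain open. The proof needs a known Gaussian prior, and we do not know whether the theorem extends to other priors. When $\log N\ll d$, we do not know whether $d\sqrt T$ can be improved to $\sqrt{dT\log N}$. Finally, the running time is a large polynomial, and a practical version of the update has yet to be designed and tested.
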